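# The Last Iterate of Regret Matching⁺ Nearly Solves Large Random Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of unmodified Regret Matching⁺ (RM⁺), with simultaneous or alternating updates, in zero-sum matrix games. These algorithms cycle in small games, and last-iterate guarantees for mixed equilibria have so far required changing the update rule. We prove that in typical large games the cycles are tiny. With probability tending to one, an $n\times n$ Gaussian game has the following property: from every initialization, all but polynomially many iterates have duality gap and $\ell_1$ distance to the Nash equilibrium at most $\widetilde O(1/n)$. Some residual error is unavoidable. Unless simultaneous RM⁺ lands exactly on the equilibrium, its distance is $\widetilde\Omega(1/n^2)$ infinitely often. The upper bound builds on a deterministic theorem for all games with a unique equilibrium, which shows that thresholding the regrets of a few rarely played actions can damp the oscillation of the whole strategy.

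## 1 Introduction

When two regret minimizers play a zero-sum game, their average strategies approach equilibrium, but their current strategies need not. Follow-the-regularized-leader is recurrent in continuous time (Mertikopoulos et al., 2018), and multiplicative weights moves away from an interior equilibrium (Bailey and Piliouras, 2018).

For RM⁺ (Tammelin, 2014), the learner inside the poker solver CFR⁺, the evidence points both ways. Bowling et al. (2015) found its current strategy good enough in a huge game that they dispensed with averaging. Yet Lee et al. (2021) proved that RM⁺ diverges on rock-paper-scissors. Cai et al. (2025) drew attention to this tension. They showed numerically that both RM⁺ and alternating RM⁺ cycle on a $3\times3$ game, and they proved convergence of RM⁺ when the equilibrium is strict, and hence pure.

Guarantees for mixed equilibria have come from modifying the algorithm. The modifications include smoothing and restarts (Cai et al., 2025), norm-preserving predictions (Zhang et al., 2025; Li and Huang, 2026; Sullins and Kash, 2026) and half predictions (Nguyen et al., 2026). To our knowledge, no result explains how the last iterate of RM⁺ itself can be accurate in a matrix game with a mixed equilibrium.

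We give such an explanation, in which the size of the game helps. Our **main results** are the following.

1. **Exact convergence fails.** In every game with a unique, fully mixed equilibrium, RM⁺ converges to the equilibrium only if it starts there. For any other unique non-pure equilibrium, it can converge only by landing on it exactly (Theorem 1). In particular, RM⁺ provably fails on the example of Cai et al. (2025).

2. **Rare actions bound the error.** For both update orders, we bound the long-run error in terms of the equilibrium probability of any set of actions that detects all the modes of oscillation of the game (Theorem 2).

   **Technical contribution.** It is known from rock-paper-scissors that contact with the boundary can shrink the orbits of a projected dynamic (Sandholm et al., 2008). The difficulty is to control the orbits that survive, since they belong to a high-dimensional nonlinear system. We show that the covariance of each such orbit commutes with a fixed matrix, up to a correction of bounded rank. This reduces the problem to a linear observability test.

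3. **Large random games are nearly solved.** In an $n\times n$ Gaussian game, the iterates of both algorithms have duality gap and $\ell_1$ error $O(\log^{15}n/n)$, with polynomially many exceptions over the infinite horizon (Theorem 3). For comparison, uniform play has gap of order $\sqrt{\log n/n}$ and $\ell_1$ error of order one.

Learning in large random games was studied by Galla and Farmer (2013), using methods of statistical physics, for learners that discount the past. The algorithms here use no discounting, regularization or prediction.

## 2 Preliminaries on Regret Matching⁺

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the all-ones vector, and $\Delta a^t=a^{t+1}-a^t$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

The game is $\min_x\max_y x^\top Ay$ over probability vectors, with $A\in\mathbb R^{d_1\times d_2}$. For $z=(x,y)$, the instantaneous regrets are
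$$g(z)=(x^\top Ay)\mathbf 1-Ay,\qquad h(z)=A^\top x-(x^\top Ay)\mathbf 1,$$
and $\operatorname{DualityGap}(z)=\max_i g_i(z)+\max_j h_j(z)$.

**RM⁺ and alternating RM⁺.** Starting from nonzero vectors $R^0,Q^0\ge0$, both algorithms play $x^t=R^t/\|R^t\|_1$ and $y^t=Q^t/\|Q^t\|_1$, and update
$$R^{t+1}=[R^t+g^t]^+,\qquad Q^{t+1}=[Q^t+h^t]^+.$$
Here $g^t=g(x^t,y^t)$. RM⁺ uses $h^t=h(x^t,y^t)$, and alternating RM⁺ uses $h^t=h(x^{t+1},y^t)$. For the usual initialization, with zero regrets and uniform strategies, we start the clock after the first update.

Let $r^t=(\Delta R^t-g^t,\Delta Q^t-h^t)\ge0$ be the amount added by thresholding. Since $\langle R^t,g^t\rangle=0$, we have $\langle R^t,\Delta R^t\rangle\ge0$ and
$$\|\Delta R^t\|^2\le\|R^{t+1}\|^2-\|R^t\|^2\le\|g^t\|^2.\tag{1}$$
The same holds for $Q$. In particular the norms never decrease, as noted by Zhang et al. (2025). Put $N_t=\|R^t\|+\|Q^t\|$.

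**The equilibrium.** Throughout, the game has a unique equilibrium $z^\star=(x^\star,y^\star)$, which is not pure. Subtracting a constant from all payoffs changes neither the iterates nor the gap, so we take the value to be zero. We use the following consequences of uniqueness (Bohnenblust et al., 1950):

- The supports $I,J$ of $x^\star,y^\star$ have the same size $k$.
- The vectors $Ay^\star$ and $-A^\top x^\star$ vanish on the supports and are positive off them.
- The kernels of $B=A_{IJ}$ and $B^\top$ are spanned by $y^\star$ and $x^\star$, respectively.

We identify vectors supported on $I$ or $J$ with their restrictions, and write $\hat x=x^\star/\|x^\star\|$ and $\hat y=y^\star/\|y^\star\|$.

Fix any $K\ge2$ such that $d_1,d_2,\|A\|\le K$ and $\|R^0\|,\|Q^0\|\in[1/K,K]$. We also require that the nonzero singular values of $B$, and the positive entries of $z^\star$, $Ay^\star$ and $-A^\top x^\star$, be at least $1/K$. We write $O_K(a)$ for a quantity of norm at most $K^Ca$.

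**Energy.** Let $\rho_x=\|x^\star\|\|R\|$ and $\rho_y=\|y^\star\|\|Q\|$, and define
$$V=\rho_x+\rho_y-\langle x^\star,R\rangle-\langle y^\star,Q\rangle,\qquad W=\frac{V}{\min\{\rho_x,\rho_y\}}.$$
Equivalently,
$$2V=\rho_x\Big\|\frac{x}{\|x\|}-\hat x\Big\|^2+\rho_y\Big\|\frac{y}{\|y\|}-\hat y\Big\|^2.\tag{2}$$
The update rule gives
$$\Delta V^t=\Delta\rho_x^t+\Delta\rho_y^t-D^t-\langle y^\star,h^t-h(z^t)\rangle,\tag{3}$$
where the *dissipation* is
$$D^t=(x^t)^\top Ay^\star-(x^\star)^\top Ay^t+\langle z^\star,r^t\rangle\ \ge\ \big(m^t+\|r^t_{I,J}\|_1\big)/K.\tag{4}$$
Here $m^t$ is the mass that $z^t$ puts off the supports, and $r^t_{I,J}$ is the restriction of $r^t$ to the supports. Nonnegativity of the payoff difference in (4) is the Minty inequality used by Cai et al. (2025).

The inverse regret norms act as step sizes, so we need the two players' norms to be comparable.

**Lemma 1 (Growth of the Regret Vectors).** *For both algorithms and all $t$:*

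1. $\Delta\|R^t\|/\sqrt K\le\langle x^{t+1},g^t\rangle\le2\Delta\|R^t\|$, *and likewise for $Q,y,h$.*
2. $\min\{\|R^t\|,\|Q^t\|\}\ge K^{-C_0}N_t$ *for an absolute constant $C_0$.*
3. $\Delta z^t=O_K(1/N_t)$.
4. $\sum_{j<t}W^j=O_K(N_t^2)$.

The proof is in Appendix A. Part 1 is a form of the one-step improvement property of RM⁺ (Burch et al., 2019; Anagnostides et al., 2025). Sullins and Kash (2026) also use coupled growth of the two norms, for a predictive variant.

## 3 Non-convergence of RM⁺

Let $p_{\min}$ be the smallest positive entry of $z^\star$. Let $\gamma_{\min}$ be the smallest positive entry of $Ay^\star$ and $-A^\top x^\star$, or $\infty$ if there is none. Set
$$\mu=\min\Big\{p_{\min},\ \frac{\gamma_{\min}}{2\max_{ij}|A_{ij}|}\Big\}.$$

**Theorem 1 (Non-convergence of RM⁺).** *Under simultaneous updates, either $z^t=z^\star$ for all large $t$, or $\limsup_t\|z^t-z^\star\|_1\ge\mu$. If $z^\star$ is fully mixed and $z^0\ne z^\star$, the second alternative holds.*

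*Proof.* Suppose the limit superior is less than $\mu$. For large $t$, the actions in the supports have positive probability, so they are not thresholded. All other actions have instantaneous regret below a negative constant, so their coordinates reach zero and stay there. Thus $D^t=0$ eventually.

By (3), $\langle x^\star,R^t\rangle+\langle y^\star,Q^t\rangle$ is then constant, so $N_t$ is bounded. Lemma 1(4) gives $V^t\to0$. But by (3), $V^t\ge0$ is eventually nondecreasing, so it is eventually zero.

Now let $z^\star$ be fully mixed and suppose $z^{t+1}=z^\star$. Then
$$\langle x^{t+1},g^t\rangle+\langle y^{t+1},h^t\rangle=(x^t)^\top Ay^\star-(x^\star)^\top Ay^t=0.$$
Lemma 1(1) and (1) give $\Delta R^t=0$ and $\Delta Q^t=0$, so $z^t=z^\star$. By induction, $z^0=z^\star$. ∎

The example of Cai et al. (2025) has a fully mixed equilibrium with $p_{\min}=1/12$. From the usual initialization, the first update gives $R=(0,\frac13,0)$ and $Q=(1,1,0)$. Hence $\limsup_t\|z^t-z^\star\|_1\ge1/12$ in that game.

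The lower bound weakens when some equilibrium probabilities are small. We next show that such probabilities can force the error to be small.

## 4 Approximate Convergence of RM⁺ and Alternating RM⁺

Section 4.1 shows that the energy falls until the iterates follow a curve with almost no dissipation. Section 4.2 bounds the energy of every such curve.

### 4.1 Reduction to Orbits without Dissipation

For $\eta\in(0,1)$, an **$\eta$-orbit** is a Lipschitz curve $(R,Q):[0,1/\eta]\to\mathbb R_+^I\times\mathbb R_+^J$ with constant norms $\|R\|,\|Q\|\in[K^{-C_0},1]$ that satisfies
$$R'=v\mathbf 1-By+a_x,\qquad Q'=B^\top x-v\mathbf 1+a_y,\qquad\int(\|a_x\|+\|a_y\|)\le\eta.\tag{5}$$
Here $x=R/\|R\|_1$, $y=Q/\|Q\|_1$ and $v=x^\top By$. Since $V'=-\langle x^\star,a_x\rangle-\langle y^\star,a_y\rangle$, the energy varies by at most $\eta$ along an $\eta$-orbit. Let $\omega(\eta)$ be the supremum of $W$ over all points of all $\eta$-orbits.

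**Lemma 2.** *For both algorithms and every $\eta\in(0,1)$, we have $W^t\le\omega(\eta)+\eta$ for all but at most $(K/\eta)^C$ values of $t$.*

*Proof.* Let $\theta=(\eta/K)^{C_1}$ for a large absolute constant $C_1$. Let $t_0\le\infty$ be the first time at which $N_t\ge\theta^{-3}$. Lemma 1(4) gives $\sum_{t<t_0}W^t=O_K(\theta^{-6})$. So only $O_K(\theta^{-7})$ times $t<t_0$ have $W^t>\eta$.

Fix $t\ge t_0$, put $N=N_t$, and consider the window of the next $\lceil N/\eta\rceil$ steps. By (1) and Lemma 1(2), each norm grows by $O_K(1/N)$ per step, hence by $O_K(1/\eta)$ over the window. By (3) and Lemma 1(3),
$$\Delta W^j=-D^j/\min\{\rho_x^j,\rho_y^j\}+O_K(N^{-2}).$$
The errors sum to $O_K(\theta^2)\le\theta$, so $W^j\le W^t+\theta$ throughout the window.

We claim that either $W$ drops by at least $\theta$ over the window, or $W^t\le\omega(\eta)+\eta/2$. Suppose the drop is smaller than $\theta$. Then
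$$\frac1N\sum_jD^j=O_K(\theta).\tag{6}$$
Since $m^j\le KD^j$ and $\Delta m^j=O_K(1/N)$, it follows that $m^j=O_K(\sqrt\theta)$ throughout the window.

Let $\tilde R$ linearly interpolate the points $R_I^j/N$ at times $(j-t)/N$. Set $R=(\|R^t\|/N)\,\tilde R/\|\tilde R\|$, and define $Q$ in the same way. On the piece corresponding to step $j$, (4) gives
$$\tilde R'=v\mathbf 1-By+O_K(D^j+1/N),\qquad\frac{\|R^t\|}{N\|\tilde R\|}=1+O_K(D^j+\theta^2).$$
The derivative $R'$ is this scalar times the component of $\tilde R'$ orthogonal to $R$. The vector $v\mathbf 1-By$ is already orthogonal to $R$, so $a_x=O_K(D^j+\theta^2)$. The same holds for $a_y$, since $h^j-h(z^j)=O_K(1/N)$. By (6), the total error is $O_K(\theta)\le\eta$. We have constructed an $\eta$-orbit whose initial value of $W$ is $W^t+O_K(\sqrt\theta)$, which proves the claim.

Now split the time after $t_0$ into consecutive windows. Since $W=O_K(1)$, one of the first $O_K(1/\theta)$ windows starts with $W\le\omega(\eta)+\eta/2$. These windows contain $O_K(\theta^{-5})$ steps in total. By induction, every later window starts with $W\le\omega(\eta)+\eta/2+\theta$, and so $W\le\omega(\eta)+\eta$ throughout it. ∎

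### 4.2 Geometric Structure of the Orbits

Let $\Pi$ and $\Gamma$ be the orthogonal projections of $\mathbb R^I$ onto $\hat x^\perp$ and $\operatorname{span}\{\hat x,\mathbf 1,B\mathbf 1\}^\perp$, respectively. Write $\operatorname{avg}$ for the time average along an orbit, and set
$$H=BB^\top,\qquad p=\Pi R,\qquad P=\operatorname{avg}\frac{pp^\top}{\|R\|_1}.$$
The next lemma says that rare actions oscillate little, that either player's oscillation controls the total energy, and that $P$ almost commutes with $H$.

**Lemma 3 (Structure of Orbits).** *Every $\eta$-orbit satisfies:*

1. $\operatorname{avg}\big(|p_i|/\|R\|_1\big)\le2x_i^\star+O_K(\eta)$ *for all $i\in I$.*
2. $\max V\le4\sqrt k\,\|x^\star\|\operatorname{tr}P+O_K(\eta)$.
3. $\Gamma(HP-PH)\Gamma=O_K(\eta)$.

*Proof.* Let $X,Y,\gamma$ be the integrals from time zero of $x-x^\star$, $y-y^\star$ and $v$. Up to errors of norm at most $\eta$,
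$$R=R(0)-BY+\gamma\mathbf 1,\qquad Q=Q(0)+B^\top X-\gamma\mathbf 1.\tag{7}$$
Pairing the first equation with $x^\star$ shows that $\gamma=O(1)$, so $BY=O_K(1)$. Since $Y\perp\mathbf 1$ and $\ker B$ is spanned by $y^\star$, we get $Y=O_K(1)$. Likewise $X=O_K(1)$. Therefore $\operatorname{avg}z=z^\star+O_K(\eta)$.

*Part 1.* Nonnegativity of $x$ gives
$$|p_i|/\|R\|_1=|x_i-\langle x,\hat x\rangle\hat x_i|\le x_i+\langle x,\hat x\rangle\hat x_i.$$
The right side has average $2x_i^\star+O_K(\eta)$.

*Part 2.* By (7), $\langle x-x^\star,R\rangle-\langle y-y^\star,Q\rangle$ is within $O(\eta)$ of the derivative of
$$\langle X,R(0)\rangle-\langle Y,Q(0)\rangle-X^\top BY.$$
This function is $O_K(1)$, so the difference has average $O_K(\eta)$. Put $V_x=\|R\|-\langle\hat x,R\rangle$ and define $V_y$ similarly. Then
$$\langle x-x^\star,R\rangle=(\|x\|+\|x^\star\|)V_x+\|R\|\langle\hat x,x-x^\star\rangle,$$
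and similarly for $y$. Hence $(\|x\|+\|x^\star\|)V_x$ and $(\|y\|+\|y^\star\|)V_y$ have the same average up to $O_K(\eta)$. Since $V=\|x^\star\|V_x+\|y^\star\|V_y$ and $\|x\|,\|x^\star\|\ge k^{-1/2}$,
$$\max V\le2\operatorname{avg}\big[(\|x\|+\|x^\star\|)V_x\big]+O_K(\eta)\le4\sqrt k\|x^\star\|\operatorname{avg}\big[\|x\|V_x\big]+O_K(\eta).$$
Finally, $\|p\|^2=V_x(\|R\|+\langle\hat x,R\rangle)\ge V_x\|R\|$, so $\|x\|V_x\le\|p\|^2/\|R\|_1$.

*Part 3.* The projection $\Gamma$ removes the terms in $v$ from $R'$ and $BQ'$. Apart from terms containing $a_x$ or $a_y$,
$$\big[(\Gamma R)(\Gamma BQ)^\top\big]'=-\frac{(\Gamma BQ)(\Gamma BQ)^\top}{\|Q\|_1}+\frac{\Gamma pp^\top H\Gamma}{\|R\|_1}.$$
Averaging shows that $\Gamma PH\Gamma$ is within $O_K(\eta)$ of a symmetric matrix. ∎

Define $T_\theta=\Gamma(\cos\theta\,H-\sin\theta\,\mathrm{Id})$. For $\kappa\in[1/K,1]$, call a set $S\subseteq I$ **$\kappa$-observing** if
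$$\kappa\|\xi\|^2\le\|\xi_S\|^2+K\|T_\theta\xi\|^2\qquad\text{for all }\theta\in\mathbb R\text{ and }\xi\perp\hat x.\tag{8}$$
Roughly, every eigenvector of $H$, modulo the directions removed by $\Gamma$, must have a $\kappa$ fraction of its squared norm on $S$. This is a quantitative variant of the observability test of Hautus (1969).

Let $\delta_x$ be the infimum of $\kappa^{-1}\sum_{i\in S}x_i^\star$ over such pairs $(S,\kappa)$. The pair $(I,1)$ always qualifies. Define $\delta_y$ using $B^\top$, and let $\delta=\max\{\delta_x,\delta_y\}$.

**Lemma 4.** $\sqrt{\omega(\eta)}\le8\sqrt{2k}\,\delta+O_K(\sqrt\eta)$.

*Proof.* Take an $\eta$-orbit. By symmetry assume $\rho_x\le\rho_y$, and let $\varepsilon^2=\max W$. We decompose $P$ by a robust version of an argument of Rantzer (1996).

Put $M_\pm=\Gamma(\mathrm{Id}\pm\mathrm iH)P^{1/2}$. Lemma 3(3) gives $M_+M_+^*-M_-M_-^*=O_K(\eta)$. Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$. So polar decomposition yields a unitary matrix $U$ with $M_+=M_-U+O_K(\sqrt\eta)$.

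Take an orthonormal eigenbasis with $Uw_j=e^{2\mathrm i\theta_j}w_j$, and set $\xi_j=P^{1/2}w_j\perp\hat x$. Then
$$P=\sum_j\xi_j\xi_j^*,\qquad2\mathrm ie^{\mathrm i\theta_j}T_{\theta_j}\xi_j=(M_+-M_-U)w_j=O_K(\sqrt\eta).$$
Let $S$ be $\kappa$-observing. Summing (8) over the real and imaginary parts of the $\xi_j$ gives
$$\kappa\operatorname{tr}P\le\sum_{i\in S}P_{ii}+O_K(\eta).$$
We have $\|p\|^2\le2\|R\|V_x\le2\varepsilon^2\|R\|^2$. Lemma 3(1) therefore gives $P_{ii}\le2\sqrt2\,\varepsilon\|R\|x_i^\star+O_K(\eta)$. Substituting into Lemma 3(2), dividing by $\rho_x$ and optimizing over $(S,\kappa)$ yields $\varepsilon^2\le8\sqrt{2k}\,\delta\varepsilon+O_K(\eta)$. ∎

Applying Lemmas 2 and 4 with $(\eta/K)^C$ in place of $\eta$, and using (2), we obtain the main result of this section.

**Theorem 2 (Approximate Last-Iterate Convergence).** *For RM⁺ and alternating RM⁺, and every $\eta\in(0,1)$, all but at most $(K/\eta)^C$ iterates satisfy*
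$$\max\Big\{\Big\|\frac{x^t}{\|x^t\|}-\hat x\Big\|,\ \Big\|\frac{y^t}{\|y^t\|}-\hat y\Big\|\Big\}\le16\sqrt k\,\delta+\eta.$$

## 5 Last-Iterate Behavior in Large Random Games

Now draw an $n\times n$ matrix with independent standard Gaussian entries and, as before, subtract its value. The equilibrium is almost surely unique. Write $\ell=\log n$, and say *with high probability* for probability $1-o(1)$. Omitted proofs are in Appendix B.

We use two known results. The support size satisfies $n/10\le k\le9n/10$ with high probability (Jonasson, 2004). The value of the original matrix has mean zero and standard deviation $O(1/n)$ (Cosson and Massoulié, 2026).

### 5.1 Rare Actions Are Observing

Write the reduced singular value decomposition as $B=\sqrt k\,U_x\Sigma U_y^\top$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_{k-1})$. For given $k$, define a *reference law* with the following independent ingredients:

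- The vector $\hat x$ is uniform on the positive part of the unit sphere, and $U_x$ is a uniformly random orthonormal basis of $\hat x^\perp$.
- The pair $(\hat y,U_y)$ has the same law.
- The numbers $\sqrt k\sigma_j$ are the singular values of a standard Gaussian $(k-1)\times(k+1)$ matrix.
- The entries of $A\hat y$ and $-A^\top\hat x$ off the supports are absolute values of independent standard Gaussians.

**Lemma 5.** *If an event has reference probability $o(1)$ uniformly over $n/10\le k\le n$, then it has probability $o(1)$ in the Gaussian game.*

We may therefore work under the reference law.

**Lemma 6.** *Let $s\ge\ell$ be a given integer that is polylogarithmic in $n$. With high probability, the following statements and their analogues for $y$ hold.*

1. $\|x^\star\|\le2/\sqrt k$, *the $s$ smallest positive entries of $x^\star$ are at most $Cs/k^2$, and* $\|U_x^\top\mathbf 1\|_\infty\le C\sqrt\ell$.
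2. *All $\sigma_j$ lie in $[k^{-2},3]$, and every interval of length $b$ contains at most $C(\ell+kb)$ of them.*
3. $\|A\|\le C\sqrt n$, $\ \gamma_{\min}\ge n^{-2}$ *and* $\mu\ge1/(n^2\ell)$.

The $s$ rarest actions thus carry probability $O(s^2/k^2)$. We show that they nevertheless see a fraction of order $s/k$ of every mode, once $s$ is a large multiple of $\ell$.

**Lemma 7.** *With high probability, $\delta\le C\ell/k$ for every $K\ge n^C$.*

Theorem 2 now gives error $O(\log n/\sqrt n)$. At this amplitude the dynamics are nearly linear over long intervals, which lets us improve the bound.

### 5.2 From $n^{-1/2}$ to $n^{-1}$

Set $L=k/\ell^8$ and $s=\lceil\ell^{14}\rceil$. Write $\operatorname{avg}_L$ for the average over $\tau\in[0,L]$, and $\|f\|_L=(\operatorname{avg}_L\|f\|^2)^{1/2}$.

Group the indices $j$ into bins $\mathcal B$ according to the value of $\lfloor L\sigma_j\rfloor$. By Lemma 6, each bin has at most $C\ell^8$ elements. For a matrix $M$ with $k-1$ columns, let $M_{\mathcal B}$ be its block of columns in $\mathcal B$, and put $\|M\|_{\rm bin}=\max_{\mathcal B}\|M_{\mathcal B}\|$. We use the large sieve inequality
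$$\|Me^{\mathrm i\tau\Sigma}\zeta\|_L^2\le C\sum_{\mathcal B}\|M_{\mathcal B}\|^2\|\zeta_{\mathcal B}\|^2\le C\|M\|_{\rm bin}^2\|\zeta\|^2.\tag{9}$$
To verify it, bound the indicator of $[0,L]$ by $C\big(\sin(\tau/2L)/(\tau/2L)\big)^2$. This weight has integral $CL$, and its Fourier transform is supported in $[-1/L,1/L]$. The contributions of nonadjacent bins are therefore orthogonal, and Cauchy–Schwarz gives (9).

**Lemma 8.** *Let $G$ be a standard Gaussian $s\times(k-1)$ matrix independent of $\Sigma$. With high probability, $\|G\|_{\rm bin}\le C\sqrt s$, and every $\zeta\in\mathbb C^{k-1}$ satisfies*
$$\operatorname{avg}_L\|G\operatorname{Re}(e^{\mathrm i\tau\Sigma}\zeta)\|_1\ge\frac{cs}{\ell}\operatorname{avg}_L\|\operatorname{Re}(e^{\mathrm i\tau\Sigma}\zeta)\|-\frac{Cs}{\ell^{3/2}}\|\zeta\|.$$

We now transfer this inequality to the nonlinear orbits.

**Lemma 9.** *With high probability, $\sqrt{\omega(\eta)}\le C\ell^{15}/k$ for all $K\ge n^C$ and $\eta\le K^{-C}$.*

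*Proof.* Let $S$ consist of the $s$ rarest actions in $I$. Given $\hat x$, the rows $(U_x)_S$ have a rotation-invariant law and Gram matrix $\mathrm{Id}-\hat x_S\hat x_S^\top$. We can therefore realize them as
$$(U_x)_S=(\mathrm{Id}-\hat x_S\hat x_S^\top)^{1/2}(GG^\top)^{-1/2}G,$$
with $G$ as in Lemma 8. With high probability, $G=\sqrt k(\mathrm{Id}+E)(U_x)_S$ with $\|E\|\le C\sqrt{s/k}$. Hence
$$\|G\xi\|_1\le2\sqrt k\,\|(U_x\xi)_S\|_1\qquad\text{for all }\xi.\tag{10}$$
Assume (10) and the conclusions of Lemmas 6–8 for both players. The rest of the proof is deterministic.

Take an $\eta$-orbit, assume $\rho_x\le\rho_y$ by symmetry, and let $\varepsilon^2=\max W$. Lemmas 4 and 7 give $\varepsilon\le C\ell/\sqrt k$. We may assume $\varepsilon\ge1/k$, so all $O_K(\eta)$ terms below can be absorbed.

*Step 1: coordinates.* Put $\lambda=\sqrt{\rho_x/\rho_y}\le1$, and write
$$R/\|R\|=\alpha\hat x+U_x\phi,\qquad Q/\|Q\|=\beta\hat y+\lambda U_y\psi,\qquad\zeta=\phi+\mathrm i\psi.$$
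Then $W=(1-\alpha)+(1-\beta)/\lambda^2$, so $\|\zeta\|^2\le2\varepsilon^2$. Let $u=\|x^\star\|U_x^\top\mathbf 1$ and $w=\|y^\star\|U_y^\top\mathbf 1$. By Lemma 6,
$$\|u\|,\|w\|\le2,\qquad\|u^\top\|_{\rm bin},\|w^\top\|_{\rm bin}\le C\sqrt{\ell/L}.\tag{11}$$
Set $\tilde\alpha=\alpha+u^\top\phi$, $\tilde\beta=\beta+\lambda w^\top\psi$ and $\nu=\phi^\top\Sigma\psi/(\tilde\alpha\tilde\beta)$. Then $x=\|x^\star\|(\alpha\hat x+U_x\phi)/\tilde\alpha$, and similarly for $y$.

Multiply time by $\sqrt k\|x^\star\|\|y^\star\|/\sqrt{\rho_x\rho_y}\ge1$. Up to errors of total integral $O_K(\eta)$, equation (5) becomes
$$\phi'=-\Sigma\psi/\tilde\beta+\nu u,\qquad\psi'=\Sigma\phi/\tilde\alpha-\lambda\nu w.$$
Thus
$$\zeta'=\mathrm i\Sigma\zeta+\nu\,(u-\mathrm i\lambda w)+F,\qquad|\nu|\le C\varepsilon^2.$$
On any window of length $L$, which we translate to $[0,L]$, the remainder satisfies
$$\int_0^L\|F\|\le C\varepsilon L\big(\|u^\top\zeta\|_L+\|w^\top\zeta\|_L+\varepsilon^2\big).\tag{12}$$

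*Step 2: comparison with the linear flow.* Define
$$\zeta^\circ(\tau)=e^{\mathrm i\tau\Sigma}\zeta(0),\qquad f(\tau)=e^{-\mathrm i\tau\Sigma}\zeta(\tau),\qquad\Theta=\int_0^L\|F\|+\varepsilon^2\sqrt{\ell L}.$$
The increment of $f$ over an interval $\mathcal J\subseteq[0,L]$ has norm at most
$$b(\mathcal J):=\int_{\mathcal J}\|F\|+C\varepsilon^2\sqrt{\ell|\mathcal J|}.$$
For the term containing $\nu$, this follows by pairing with a unit vector and applying Cauchy–Schwarz, (9) and (11). Consequently $\|\zeta-\zeta^\circ\|\le C\Theta$ pointwise, and $\sum b(\mathcal J)^2\le C\Theta^2$ for every partition of $[0,L]$.

We next use the Rademacher–Menshov dyadic decomposition. On each dyadic interval of length $2^{-m}L$, let $f_m$ equal the value of $f$ at the left endpoint. The difference $f_{m+1}-f_m$ is zero on the left half of such an interval. On the right half it equals the increment of $f$ over the left half. Applying (9) to each increment and summing squares gives, for any $M$,
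$$\|Me^{\mathrm i\tau\Sigma}(f_{m+1}-f_m)\|_L\le C\|M\|_{\rm bin}\Theta.$$
Also $\|f-f_m\|_L\le C2^{-m/2}\Theta$ and $\|M\|\le\sqrt k\|M\|_{\rm bin}$. Summing up to $m=\lceil\log_2k\rceil$ yields
$$\|M(\zeta-\zeta^\circ)\|_L\le C\ell\,\|M\|_{\rm bin}\Theta.\tag{13}$$

Apply (9) and (13) with $M=u^\top$ and $M=w^\top$, and substitute into (12). With $a=\varepsilon\sqrt{\ell L}\le C\ell^{-5/2}$, we get
$$\Theta\le Ca\varepsilon+Ca\ell\,\Theta+Ca^2\varepsilon.$$
Since $a\ell\to0$, it follows that $\Theta\le C\ell^{-5/2}\varepsilon$.

*Step 3: the rare actions.* Lemma 8 and (13) with $M=G$ now give, on every window,
$$\operatorname{avg}_L\|G\phi\|_1\ge\frac{cs}{\ell}\operatorname{avg}_L\|\phi\|-\frac{Cs}{\ell^{3/2}}\varepsilon.$$
Consecutive windows cover all but an $L\eta$ fraction of the orbit, so the same inequality holds for averages over the whole orbit.

We have $\operatorname{tr}P=\rho_x\operatorname{avg}(\|\phi\|^2/\tilde\alpha)$, so Lemma 3(2) gives $\operatorname{avg}\|\phi\|^2\ge c\varepsilon^2$. Since $\|\phi\|\le2\varepsilon$, we get $\operatorname{avg}\|\phi\|\ge c\varepsilon$. For large $n$, therefore,
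$$\operatorname{avg}\|G\phi\|_1\ge cs\varepsilon/\ell.$$
On the other hand, $|(U_x\phi)_i|=|p_i|/\|R\|\le\sqrt k\,|p_i|/\|R\|_1$. By (10) and Lemma 3(1),
$$\operatorname{avg}\|G\phi\|_1\le4k\sum_{i\in S}x_i^\star+O_K(\eta)\le Cs^2/k.$$
Comparing the two bounds gives $\varepsilon\le C\ell s/k\le C\ell^{15}/k$. ∎

We can now prove the main theorem.

**Theorem 3 (RM⁺ Nearly Solves Large Random Games).** *There is an absolute constant $C$ such that, with probability $1-o(1)$, an $n\times n$ standard Gaussian game has the following property. For RM⁺ and alternating RM⁺, every $\Lambda\ge1$, and every initialization with $\|R^0\|,\|Q^0\|\in[1/\Lambda,\Lambda]$,*
$$\|z^t-z^\star\|_1+\operatorname{DualityGap}(z^t)\le\frac{C\log^{15}n}{n}$$
*for all but at most $(n\Lambda)^C$ values of $t\ge0$. Moreover, every run of simultaneous RM⁺ either reaches $z^\star$ exactly or satisfies*
$$\limsup_{t\to\infty}\|z^t-z^\star\|_1\ge\frac1{n^2\log n}.$$

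*Proof.* By Lemma 6 we may take $K=n^C\Lambda$. Lemmas 2 and 9, with $\eta=K^{-C}$, give $\sqrt{W^t}\le C\ell^{15}/n$ with at most $(n\Lambda)^C$ exceptions. Consider any other time.

By (2), the $\ell_1$ distance between $x^t/\|x^t\|$ and $\hat x$ is at most $\sqrt{2nW^t}$, whereas $\|\hat x\|_1\ge\sqrt k/2$. Normalizing in $\ell_1$ gives $\|x^t-x^\star\|_1\le C\sqrt{W^t}$ and $\|x^t\|\le C/\sqrt n$. Since $A^\top\hat x\le0$,
$$\max_j(A^\top x^t)_j\le\|x^t\|\,\|A\|\sqrt{2W^t}\le C\sqrt{W^t}.$$
The same argument for $y^t$ completes the upper bound. The lower bound follows from Theorem 1 and Lemma 6(3). ∎

The usual initialization is covered with $\Lambda=n$, with high probability. To see this, let $\Pi_0=\mathrm{Id}-\mathbf 1\mathbf 1^\top/n$. The first regret vectors are $[-\Pi_0A\mathbf 1/n]^+$ and $[\Pi_0A^\top x]^+$, where $x$ is either uniform or a function of $\Pi_0A\mathbf 1$. Since $\Pi_0A^\top$ is independent of $\Pi_0A\mathbf 1$, each vector is the positive part of a projected Gaussian vector with scale between $n^{-1/2}$ and $1$.

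## 6 Conclusions

Cycling in small games and an accurate last iterate in large games can arise from the same mechanism. RM⁺ loses energy until its oscillation fits inside the nonnegative orthant. A large random game has rare actions that take part in every mode, so only a very small oscillation fits. This proves, for matrix games, a form of the behavior observed for CFR⁺ in poker.

Several questions remain open. For simultaneous updates, the exact order of the residual error is undetermined between $n^{-2}$ and $n^{-1}$. Our logarithmic and polynomial factors are not optimized, and we bound the number of exceptional iterates, not the time of the last one. The proof does not cover predictive RM⁺, whose regret norms can decrease. Finally, an extension to CFR⁺ on game trees would need a version of Lemma 3 with many decision points.

## A Proof of Lemma 1

*Part 1.* Thresholded coordinates of $R^{t+1}$ vanish, so
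$$\langle x^{t+1},g^t\rangle=\langle R^{t+1},\Delta R^t\rangle/\|R^{t+1}\|_1.$$
By Cauchy–Schwarz, the numerator is at least $\|R^{t+1}\|\,\Delta\|R^t\|$. Since $\langle R^t,\Delta R^t\rangle\ge0$, it is at most $\|R^{t+1}\|^2-\|R^t\|^2$. Both bounds follow.

*Parts 2 and 3.* Let $v^t=(x^t)^\top Ay^t$. Under alternation,
$$\Delta v^t=\langle y^{t+1},h^t\rangle-\langle x^{t+1},g^t\rangle.$$
Under simultaneous updates there is an additional term $(\Delta x^t)^\top A\Delta y^t$. Normalization and (1) give
$$\|\Delta x^t\|^2\le\frac{4K\|\Delta R^t\|^2}{\|R^{t+1}\|^2}\le8K\log\frac{\|R^{t+1}\|}{\|R^t\|},\tag{14}$$
and similarly for $y$. Let $M$ and $m$ be the larger and smaller regret norms at time $t$. Telescoping $v^t$ and using Part 1 gives
$$(M-K)/\sqrt K\le2m+O_K\big(1+\log(KM)\big).$$
Since $\log(KM)\le\sqrt{KM}$ and $m\ge1/K$, we get $M=O_K(m)$. This is Part 2. Part 3 follows from Part 2, (1) and (14).

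*Part 4.* Let $\gamma=\operatorname{DualityGap}(z^t)$. Entrywise, $g^t\le\Delta R^t$ and $h^t\le\Delta Q^t$. By (14), $h^t-h(z^t)=O_K(\|\Delta R^t\|)$. Hence $\gamma=O_K(\|\Delta R^t\|+\|\Delta Q^t\|)$.

Comparing with the equilibrium strategies gives $m^t\le K\gamma$. Also $Ay^t\ge-\gamma\mathbf 1$ and $(x^\star)^\top Ay^t\le0$, so $(Ay^t)_I=O_K(\gamma)$. Thus $By^t_J=O_K(\gamma)$, and $y^t_J$ is within $O_K(\gamma)$ of a multiple of $y^\star$. Its entries sum to $1-O_K(\gamma)$, so $y^t-y^\star=O_K(\gamma)$. The same holds for $x^t$.

By (2) and Part 2, $W^t=O_K(\|\Delta R^t\|^2+\|\Delta Q^t\|^2)$. Summing and using (1) proves the claim. ∎

## B Proofs for Section 5

We use standard Gaussian concentration, singular value and random projection estimates, as in Vershynin (2018).

*Proof of Lemma 5.* Decompose the original Gaussian matrix as $A_0+a\mathbf 1\mathbf 1^\top$, where the entries of $A_0$ sum to zero and $a\sim\mathcal N(0,n^{-2})$. Let $v_0$ be the value of $A_0$. The normalized game is $A=A_0-v_0\mathbf 1\mathbf 1^\top$. By the result of Cosson and Massoulié, $\mathbb E[n^2v_0^2]\le C$.

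Define a probability measure $\mathbb P_0$ by reweighting with $e^{-n^2v_0^2/2}$. For every event $\mathcal E$ and every $M>0$,
$$\mathbb P(\mathcal E)\le C/M^2+e^{M^2/2}\,\mathbb P_0(\mathcal E).$$
Since $k\ge n/10$ with high probability, it suffices to show that, given $I,J$, the measure $\mathbb P_0$ has density at most $C$ with respect to the reference law.

The matrices of value zero form a Lipschitz graph over the hyperplane of matrices $A_0$. Its unit normal is $\hat x\hat y^\top$ almost everywhere. Also $\|A\|_F^2=\|A_0\|_F^2+n^2v_0^2$. By the area formula, the density of $A$ under $\mathbb P_0$ with respect to surface measure is proportional to
$$\|\hat x\|_1\|\hat y\|_1\,e^{-\|A\|_F^2/2}.$$

Drop the factor $\|\hat x\|_1\|\hat y\|_1$ for now. The part of the surface with supports $I,J$ is described by two conditions. First, $B$ has rank $k-1$ with positive null vectors. Second, $A\hat y$ and $-A^\top\hat x$ are positive off the supports. Given $B$, the second condition fixes the signs of $2(n-k)$ independent standard Gaussians, so its probability does not depend on $B$.

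Thus $B$ follows Gaussian surface measure on $\{\det=0\}$, conditioned on having positive null vectors. Before conditioning, this measure is invariant under left and right orthogonal transformations. This gives the stated law of the singular vectors and their independence from the singular values.

The singular values $s_i$ of a square Gaussian matrix have density proportional to $\prod_{i<j}|s_i^2-s_j^2|\prod_ie^{-s_i^2/2}$. The smallest is the distance to $\{\det=0\}$, so surface measure corresponds to setting it to zero. The resulting density is proportional to
$$\prod_{i<j<k}|s_i^2-s_j^2|\prod_{i<k}s_i^2e^{-s_i^2/2},$$
which is the singular value density of a Gaussian $(k-1)\times(k+1)$ matrix.

We have obtained the reference law. The dropped factor is at most $k$ and has reference mean at least $ck$, which proves the density bound. ∎

*Proof of Lemma 6.* Represent $\hat x$ as the normalized vector of absolute values of $k$ independent Gaussians. With high probability, $\|\hat x\|_1=(\sqrt{2/\pi}+o(1))\sqrt k$, the $s$-th smallest entry of $\hat x$ is at most $Cs\,k^{-3/2}$, and the smallest is at least $k^{-3/2}\ell^{-1/2}$. Given $\hat x$, the vector $U_x^\top\mathbf 1$ is uniform on a sphere of radius at most $\sqrt k$. Since $x^\star=\hat x/\|\hat x\|_1$, Part 1 follows, and so does $p_{\min}\ge k^{-2}\ell^{-1/2}$.

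With high probability, all the Gaussian absolute values off the supports exceed $1/(n\ell)$, so $\gamma_{\min}\ge n^{-3/2}/\ell$. In the Gaussian game, the usual norm bounds and the bound on the value give $\|A\|\le C\sqrt n$ and $\max|A_{ij}|\le C\sqrt\ell$. This proves Part 3.

The extreme singular value bounds in Part 2 are standard. For the lower one, apply Edelman (1988) to a square submatrix. For the counting bound we follow Erdős et al. (2009).

Let $M$ be a Gaussian $(k-1)\times(k+1)$ matrix with rows $m_i$, and let $M_i$ omit row $i$. Suppose $q$ singular values of $M$ lie in $[a-b,a+b]$. Put $z=a+\mathrm ib$ and $\varphi(t)=z/(t-z^2)$. For real $\sigma$, the imaginary part of $\varphi(\sigma^2)$ is nonnegative, and it is at least $1/(4b)$ when $|\sigma-a|\le b$. The Schur complement formula gives
$$\varphi(MM^\top)_{ii}=-\big(z+m_i^\top\varphi(M_i^\top M_i)m_i\big)^{-1}.$$
Taking imaginary parts and summing,
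$$\frac q{4b}\le\sum_i\frac{4b}{\|P_im_i\|^2},$$
where $P_i$ projects onto the right singular vectors of $M_i$ with singular values in the interval. It is independent of $m_i$ and, by interlacing, has rank at least $q-1$.

With probability at least $1-k^{-10}$, every $i$ satisfies either $\operatorname{rank}P_i\le C\ell$ or $\|P_im_i\|^2\ge\frac12\operatorname{rank}P_i$. Hence $q\le C(\ell+\sqrt k\,b)$. A union bound over intervals with endpoints in $k^{-1/2}\mathbb Z\cap[0,4\sqrt k]$, followed by rescaling, proves Part 2. ∎

*Proof of Lemma 7.* View $T_\theta$ as an operator on $\hat x^\perp$. Let $Y_\theta$ be the span of its right singular vectors with singular values below $k^{-3}$.

If $|k\sigma_j^2\cos\theta-\sin\theta|<k^{-3}$ for some $j$, then $|\cos\theta|\ge c/k$. All such $\sigma_j$ therefore lie in an interval of length $Ck^{-3/2}$, and Lemma 6 allows at most $C\ell$ of them. On $\hat x^\perp$, the projection $\Gamma$ differs from the identity by rank at most two. Hence $\dim Y_\theta\le C\ell$.

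Let $S$ consist of the $s_1=\lceil C_2\ell\rceil$ rarest actions in $I$, for a large constant $C_2$. Put $Z=\{\hat x,\mathbf 1\}^\perp$. Given $\hat x$, the law of $B$ is invariant under $B\mapsto OB$, where $O$ is a uniformly random orthogonal map fixing $\hat x$ and $\mathbf 1$. This map sends $Y_\theta$ to $OY_\theta$.

Apply the Johnson–Lindenstrauss estimate for subspaces to the projection of $Y_\theta$ onto $Z$. Use two target spaces: $Z\cap\mathbb R^S$, and the projection of $\mathbb R^S$ onto $Z$. Both have dimension between $s_1-2$ and $s_1$. With failure probability at most $k^{-20}$, every $\xi\in Y_\theta$, with component $\xi'$ in $Z$, satisfies
$$\|\xi_S\|\ge\tfrac12\sqrt{s_1/k}\,\|\xi'\|,\qquad\|\xi'_S\|\le2\sqrt{s_1/k}\,\|\xi'\|.$$
The remainder $\xi-\xi'$ is parallel to $\Pi\mathbf 1$. This vector has norm at most $\sqrt k$, and its entries on $S$ are $1-\|\hat x\|_1\hat x_i\ge\frac12$. So we also have
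$$\|\xi_S\|\ge\sqrt{s_1/k}\,\big(\tfrac12\|\xi-\xi'\|-2\|\xi'\|\big).$$
Together these bounds give $\|\xi_S\|\ge c\sqrt{s_1/k}\,\|\xi\|$ on $Y_\theta$. Take a union bound over $\theta\in k^{-10}\mathbb Z\cap[0,2\pi]$.

An arbitrary $\xi\perp\hat x$ is within $k^3\|T_\theta\xi\|$ of $Y_\theta$, and $T_\theta$ is $10k$-Lipschitz in $\theta$. Thus, for all $\theta$ and all $\xi\perp\hat x$,
$$c\sqrt{s_1/k}\,\|\xi\|\le\|\xi_S\|+2k^3\|T_\theta\xi\|.$$
So $S$ is $(cs_1/k)$-observing for $K\ge n^C$. Its probability under $x^\star$ is at most $Cs_1^2/k^2$, which gives $\delta_x\le C\ell/k$. The same argument applies to $\delta_y$. ∎

*Proof of Lemma 8.* Each bin has at most $C\ell^8\le s$ elements, so Gaussian norm estimates give $\|G\|_{\rm bin}\le C\sqrt s$ and $\|G\|\le C\sqrt k$. For the main inequality we split a vector by the sizes of its coordinates, in the spirit of Cherapanamjeri and Nelson (2022). Write
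$$\Phi(\zeta)=\operatorname{avg}_L\|G\operatorname{Re}(e^{\mathrm i\tau\Sigma}\zeta)\|_1,\qquad\Psi(\zeta)=\operatorname{avg}_L\|\operatorname{Re}(e^{\mathrm i\tau\Sigma}\zeta)\|.$$
By homogeneity and rounding, it suffices to treat *grid vectors*: vectors in the unit ball whose real and imaginary parts have entries in $k^{-10}\mathbb Z$.

Fix an integer $0\le m\le\log_2k$. Consider grid vectors $\xi,\xi'$ with disjoint supports of size at most $2^m$, and with $\|\xi'\|_\infty\le2^{-m/2}$. There are at most $\exp(C2^m\ell)$ such pairs.

For one pair, condition on the columns of $G$ outside the support of $\xi'$. A centered Gaussian $X$ satisfies $\mathbb E|a+X|\ge\max\{|a|,\mathbb E|X|\}$. So the conditional mean of $\Phi(\xi+\xi')$ is at least $\max\{\Phi(\xi),\sqrt{2/\pi}\,s\,\Psi(\xi')\}$.

By the first inequality in (9), $\Phi(\xi+\xi')$ is a Lipschitz function of the remaining columns, with constant $C\sqrt{s\ell^82^{-m}}$ in the Frobenius norm. Gaussian concentration and a union bound show that, with high probability, all $m$ and all pairs satisfy
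$$\Phi(\xi+\xi')\ge\max\big\{\Phi(\xi),\sqrt{2/\pi}\,s\,\Psi(\xi')\big\}-C\sqrt{s\ell^9}.\tag{15}$$

Now sort the coordinates of a grid vector $\zeta$ by decreasing modulus. Let $\zeta_m$ retain those of ranks $2^m,\dots,2^{m+1}-1$, so that $\|\zeta_m\|_\infty\le2^{-m/2}$. Apply (15) successively with $\xi=\sum_{j<m}\zeta_j$ and $\xi'=\zeta_m$. There are $O(\ell)$ blocks, so
$$\Phi(\zeta)\ge cs\max_m\Psi(\zeta_m)-C\ell\sqrt{s\ell^9}\ge\frac{cs}{\ell}\Psi(\zeta)-\frac{Cs}{\ell^{3/2}}.$$
The last step uses the triangle inequality for $\Psi$ and $s\ge\ell^{14}$. ∎
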